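\documentclass{article}
\usepackage{amsmath, amssymb, bm, appendix, amsthm, enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\Tl}{T_{\mathrm{l}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimax recovery of finite-memory Hawkes kernels from coarse counts under heavy-tailed productivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Self-exciting events are often recorded only as counts on a fixed space-time grid. We determine how accurately the temporal excitation kernel can be recovered below the grid scale when, as in the Epidemic-Type Aftershock Sequence (ETAS) model, each event has an unobserved productivity with a power-law tail of index $\gamma>1$. The process is stationary and subcritical, $\gamma$ is known, and the kernel is bounded and has bounded support; no smoothness is assumed. For any fixed bin width, we construct an estimator of the delay distribution from $n$ temporal bins whose Wasserstein error is $n^{-r}$ up to logarithmic factors, where
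\[
r=\frac{\gamma-1}{\gamma^2+\gamma-1}\quad(1<\gamma\le2),\qquad r=\frac{1}{2\gamma+1}\quad(\gamma\ge2).
\]
The distribution function is estimated at the same rate at any delay near which the kernel is bounded away from zero. Unless that delay is a multiple of the bin width, no estimator has a better worst-case exponent, even under a known Gutenberg--Richter law. On a cubic grid with a compactly supported, cellwise constant background, the same Wasserstein rate is attained for the coordinate marginals of a centered, shift-invariant, compactly supported spatial kernel that does not depend on productivity. Finally, for $\gamma<2$, the moment-based estimator of the coarse-grained Hawkes model reports a branching ratio tending to one, whatever the true value, if the fitted family contains arbitrarily concentrated kernels.
\end{abstract}

\section{Introduction}
Earthquakes, crimes and infections tend to be followed by further events close by in time and space. Hawkes processes \cite{hawkes,oakes} describe this clustering through an excitation kernel, which gives the law of the delay and displacement between an event and its offspring. In seismology the standard version is the ETAS model \cite{ogata88,ogata98}, in which the expected number of offspring, or productivity, grows exponentially with magnitude.

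Frequently the data are only the numbers of events in the cells of a grid that the analyst did not choose. Much of the excitation may then take place inside single cells. The basic statistical question is how much of the kernel, and in particular of its shape below the grid scale, can still be learned from a long record.

Work on aggregated data has followed two routes. One keeps the continuous-time model and fits a parametric kernel, by imputing the event times \cite{shlomovich,chen,zhou} or by Whittle's method \cite{cheysson}. Cheysson and Lang \cite{cheysson} prove consistency and asymptotic normality at a fixed bin width, assuming that the aliased spectrum identifies the parameter. The other route approximates the counts by a discrete-time model. It includes Kirchner's nonparametric estimator \cite{kirchner}, whose bias vanishes as the bins shrink, and the coarse-grained Hawkes process of Koyama \cite{koyama}. Uda and Koyama \cite{uda} extend the latter to space-time and bound its moment errors on fine grids. Minimax theory, for kernels \cite{reynaud} and for branching ratios \cite{herrera}, has been developed for exactly observed event times.

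Our starting point is the application in \cite{uda}. There an ETAS model is fitted to counts without magnitudes: the magnitudes are averaged over the Gutenberg--Richter law, a second-order loss is minimized, and consistency is left open. Under that law the productivity is Pareto distributed. Its tail index $\gamma$ can be below two; the estimates of \cite{helmstetter} for southern California correspond to $\gamma\approx1.25$. The counts then have infinite variance.

In this paper, we show that the heavy tail defeats the second-order loss but makes a polynomial rate of kernel recovery possible. A large aftershock sequence is an almost deterministic copy of one profile, and each copy meets the grid at a different, uniformly distributed offset. Together, many copies resolve the profile far below the bin width. The profile in turn determines the kernel.

Our main result is the exact exponent of this recovery for bounded kernels with finite memory. It holds for every $\gamma>1$ and every fixed bin width. Theorem~\ref{thm.upper} gives an estimator that uses $\gamma$ but not the productivity law. Theorem~\ref{thm.lower} gives a matching pointwise lower bound at off-grid delays, valid against all estimators. The exponent changes form at $\gamma=2$, where it takes its largest value, $1/5$. We also obtain the upper bound for the marginals of a shift-invariant spatial kernel on a cubic grid (Theorem~\ref{thm.space}). For $\gamma<2$ and sufficiently rich fitted families, we answer the consistency question of \cite{uda} in the negative (Theorem~\ref{thm.collapse}).

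Several ingredients are known. The profile is the renormalized kernel of Helmstetter and Sornette \cite{hs}. That a large cluster is typically caused by a single large productivity is the one-big-jump principle; see \cite{baeriswyl,blanchet} for Hawkes clusters. Our statistics are smoothed estimates of an angular measure in the sense of extreme value theory \cite{resnick}, and the use of a random offset to undo rounding is the idea of dithering \cite{gray}. The lower bound is in the spirit of exponentially accurate averaging over a fast phase \cite{neishtadt}.

Section~\ref{sec.model} specifies the model. Section~\ref{subsec.def} defines the estimator, and Section~\ref{subsec.rates} states the upper and lower bounds. Section~\ref{sec.moment} treats moment-based estimation, and Section~\ref{sec.discussion} discusses limitations. The longer proofs are in the appendices.

\section{Spatio-temporal Hawkes processes with heavy-tailed productivity}\label{sec.model}
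We consider events $(t_i,\bm x_i)$ in $\mathbb R\times A$, $A\subset\mathbb R^q$, carrying independent copies $\kappa_i$ of a productivity $\kappa\ge0$. The conditional intensity is
\begin{equation}
\lambda(t,\bm x|\mathcal H_t)=\mu(\bm x)+\sum_{t_i<t}\kappa_i\,g(t-t_i)f(\bm x,\bm x_i),
\end{equation}
where $g$ and $f(\cdot,\bm y)$ are probability densities. Except in Theorem~\ref{thm.space}, $f$ is arbitrary and may also depend on $\kappa_i$. The branching ratio is $\alpha=\E\kappa$, and $G$ denotes the distribution function of $g$. We write $\bar\mu=\int_A\mu$ and $\bar\lambda=\bar\mu/(1-\alpha)$.

We use the stationary cluster construction \cite{oakes}. Immigrants form a Poisson process with intensity $\mu$. An event with productivity $\kappa$ has a Poisson$(\kappa)$ number of children, with independent delays drawn from $g$. An immigrant and its descendants form a \emph{cluster}. The strict descendants of any event form its \emph{burst}.

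The bin width is arbitrary but fixed, and we take it as the unit of time. For a partition $\{S_i\}$ of $A$, we observe the numbers $X_{i,k}$ of events in $(k-1,k]\times S_i$ for $k=1,\ldots,n$. Productivities are not observed. We write $X_k=\sum_iX_{i,k}$, and $N(s,t]$ for the total count in $(s,t]$.

Fix $\gamma>1$, an integer $L\ge1$ and a constant $B\ge2$. Let $\mathcal P$ be the class of models satisfying
\begin{gather}
B^{-1}\le\bar\mu\le B,\qquad \alpha\le1-B^{-1},\label{eq.A1}\\
B^{-1}x^{-\gamma}\le\Pr(\kappa>x)\le Bx^{-\gamma}\quad(x\ge1),\label{eq.A2}\\
g\le B,\qquad g=0\ \text{outside }[0,L].\label{eq.A3}
\end{gather}
For $t_*\in(0,L)$, let $\mathcal P(t_*)$ be the subclass in which $g(t)\ge B^{-1}$ for $|t-t_*|\le B^{-1}$. In the ETAS model $\kappa=\kappa_0e^{a(M-M_0)}$, where $M-M_0$ is exponential with rate $\beta$. Then
\begin{equation}
\Pr(\kappa>x)=(\kappa_0/x)^\gamma\quad(x\ge\kappa_0),\qquad\gamma=\beta/a.\label{eq.pareto}
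\end{equation}

Given $\kappa$, the expected number of events in a burst up to delay $t$ is $\kappa H(t)/(1-\alpha)$, where
\begin{equation}
H=H_{\alpha,G}=(1-\alpha)\sum_{j\ge1}\alpha^{j-1}G^{*j},\qquad (1-\alpha)G=H-\alpha\,g*H.\label{eq.H}
\end{equation}
The distribution function $H$ is $B$-Lipschitz and has mean $m=(1-\alpha)^{-1}\int tg(t)dt$. A cluster reaches generation $j$ with probability at most $\alpha^j$. Hence the durations of clusters and bursts, and $H$ itself, have exponential tails.

Throughout, we set
\begin{equation}
p=\min(\gamma,2),\qquad r=\frac{p-1}{p-1+\gamma p},\qquad\Lambda=\lceil\log^2n\rceil,\label{eq.r}
\end{equation}
and take $n$ large. Constants $c,C>0$ may change from line to line and are uniform over the class considered. The notation $\tO$ hides powers of $\log n$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$.

\section{Kernel estimation from aggregated counts}

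\subsection{Definition}\label{subsec.def}
Suppose that a large burst starts $t$ time units before a bin boundary. The fraction of its events that precede the boundary is then close to $H(t)$. By stationarity, $t$ is distributed according to Lebesgue measure. Averaging a function $\psi$ of the observed fraction therefore estimates a multiple of $\int\psi(H(t))dt$, and such integrals give the quantiles of $H$. Fine features require very large bursts, whereas coarse features are better estimated from the more numerous moderate ones. We therefore use a different size threshold at each scale.

Let $\delta$ be the largest power of two not exceeding $n^{-r}$, and let $\ell$ range over $1,1/2,\ldots,\delta$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $y\in(0,1)$, let $y_\ell$ be the point of $[\ell/2,1-\ell/2]$ nearest to $y$. For $u\in[0,1]$, put
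\[
\chi_{y,\ell}(u)=\chi\Big(\frac32+\frac{u-y_\ell}{\ell}\Big),\qquad\chi_{y,2}(u)=u,\qquad\psi_{y,\ell}=\chi_{y,\ell}-\chi_{y,2\ell}.
\]
The function $\psi_{y,\ell}$ vanishes at $0$, at $1$ and outside $[y-2\ell,y+2\ell]$. It satisfies $|\psi_{y,\ell}|\le1$ and $|\psi_{y,\ell}^{(i)}|\le C\ell^{-i}$ for $i=1,2$. With $I_{y,\ell}=\int_0^\infty\psi_{y,\ell}(H(t))dt$, the quantity
\begin{equation}
Q(y)=m-\sum_\ell I_{y,\ell}=\int_0^\infty\big(1-\chi_{y,\delta}(H(t))\big)dt\label{eq.Q}
\end{equation}
is a smoothed $y$-quantile of $H$.

At scale $\ell$ we use the threshold $K=\delta^{-1/(p-1)}/\ell$. Since $\ell\ge\delta$, we have $\ell K^\gamma\le\delta^{2-1/r}$, and hence
\begin{equation}
(K\ell)^{1-p}=\delta,\qquad\ell K^\gamma/n\le C\delta^2.\label{eq.balance}
\end{equation}
Define
\begin{align*}
\Psi(x_1,x_2)&=\chi\Big(\frac{x_1+x_2}{K}\Big)\psi_{y,\ell}\Big(\frac{x_1}{x_1+x_2}\Big),\qquad\Psi(0,0)=0,\\
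U_k&=\Psi\big(N(k-\Lambda,k],\,N(k,k+\Lambda]\big),\\
V_k&=\chi\big(N(k-\Lambda,k+1]/K\big)-\chi\big(N(k-\Lambda,k]/K\big),
\end{align*}
and let $\bar U,\bar V$ be their averages over the integers $\Lambda\le k\le n-\Lambda$. The average $\bar V$ estimates the rate of large bursts. Let $\hat\alpha\in[0,1-B^{-1}]$ and $\hat m$ be the elementary estimators of Lemma~\ref{lem.nuisance}.

\begin{dfn}\label{dfn.estimator}
Set
\[
\hat I_{y,\ell}=\frac{\bar U}{\max\{\bar V,B^{-2}(2K)^{-\gamma}\}},\qquad
\hat Q(y)=\hat m-\sum_\ell\hat I_{y,\ell},\qquad
\hat H(t)=\int_0^1\bm1_{\hat Q(y)\le t}\,dy.
\]
Among densities satisfying Eq.~\eqref{eq.A3}, choose $\tilde g$, with distribution function $\tilde G$, that minimizes $\int_0^L|H_{\hat\alpha,\tilde G}-\hat H|$ to within $1/n$. The \emph{burst estimator} is
\[
\hat G(t)=\frac{1}{1-\hat\alpha}\Big(\hat H(t)-\hat\alpha\int_0^t\tilde g(t-s)\hat H(s)ds\Big),\qquad0\le t\le L.
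\]
\end{dfn}

The estimator depends only on $X_1,\ldots,X_n$ and on $\gamma,L,B$.

\subsection{Asymptotic analysis of the estimation error}\label{subsec.rates}
The grid is held fixed and $n\to\infty$.

\subsubsection{Temporal kernel}
\begin{thm}\label{thm.upper}
For every $\gamma>1$ and $t_*\in(0,L)$,
\begin{align*}
\sup_{\mathcal P}\E\Big[|\hat\alpha-\alpha|+\int_0^L|\hat G(t)-G(t)|dt\Big]&=\tO(n^{-r}),\\
\sup_{\mathcal P(t_*)}\E|\hat G(t_*)-G(t_*)|&=\tO(n^{-r}).
\end{align*}
The first bound also holds for $\tilde G$, for which the integral is the Wasserstein distance $W_1$.
\end{thm}
The proof is in Appendix~\ref{app.upper}. The next result shows that no other use of the counts gives a better pointwise exponent.

\begin{thm}\label{thm.lower}
Let $t_*\in(0,L)$ be a non-integer. Fix a background with $0<\bar\mu<\infty$ and a productivity law of the form \eqref{eq.pareto} with $\gamma>1$ and $\alpha<1$. If $B$ is sufficiently large, then for all large $n$ the class $\mathcal P(t_*)$ contains two models with this background and productivity law, differing only in their temporal kernels, such that
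\[
|G_0(t_*)-G_1(t_*)|\ge c\,n^{-r}(\log n)^{-18},
\]
while the total variation distance between the two laws of $(X_{i,k})_{i,\,1\le k\le n}$ tends to zero.
\end{thm}
The proof is in Appendix~\ref{app.lower}.

\begin{cor}
For non-integer $t_*\in(0,L)$ and sufficiently large $B$, the minimax risk $\inf_{\check G}\sup_{\mathcal P(t_*)}\E|\check G-G(t_*)|$ over all estimators $\check G$ based on the counts equals, up to powers of $\log n$,
\[
\begin{cases}
n^{-(\gamma-1)/(\gamma^2+\gamma-1)},&1<\gamma\le2,\\
n^{-1/(2\gamma+1)},&\gamma\ge2.
\end{cases}
\]
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thm.upper}. For the models in Theorem~\ref{thm.lower}, the two risks of any estimator sum to at least $|G_0(t_*)-G_1(t_*)|$ times one minus the total variation distance.
\end{proof}

The exponent has a simple interpretation. A burst of size $K$ has relative fluctuations of order $K^{1/p-1}$. They are Gaussian for $\gamma>2$, and are dominated by the largest secondary bursts for $\gamma<2$. Resolving a scale $\delta$ thus requires $K\approx\delta^{-p/(p-1)}$. The record contains about $nK^{-\gamma}$ such bursts, and about $1/\delta$ are needed to cover all offsets. Equating these two numbers gives $\delta=n^{-r}$. For large $\gamma$ the bursts are too rare, and for $\gamma$ near one they are too noisy.

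\subsubsection{Spatial kernel}
A spatial grid line divides a burst in the same way as a temporal boundary.

\begin{thm}\label{thm.space}
Let $A=\mathbb R^q$ be partitioned into the unit cubes of the integer lattice. Consider the models in $\mathcal P$ for which $\mu$ is constant on each cube, $f(\bm x,\bm y)=f(\bm x-\bm y)$ has mean zero and does not depend on productivity, and $\mu$ and $f$ vanish outside $[-L,L]^q$. Let $F_1$ be the distribution function of a given coordinate under $f$. There is an estimator $\tilde F_1$ based on the counts such that, uniformly over these models,
\[
\E\int_{\mathbb R}|\tilde F_1(s)-F_1(s)|ds=\tO(n^{-r}).
\]
\end{thm}
The proof is in Appendix~\ref{app.space}. An isotropic kernel is determined by $F_1$. We do not claim that this spatial rate is optimal.

\section{Moment-based estimation under infinite variance}\label{sec.moment}
Suppose that there are $d<\infty$ spatial bins, each with a positive mean count. Let $\bm X_k$ be the count vector, $\hat{\bm\lambda}$ its empirical mean, and $\bm\Upsilon_k=\bm X_k-\hat{\bm\lambda}$. The loss of \cite{uda} for temporal coefficients $\phi_k$ and a spatial matrix $F$ is
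\[
\mathcal L=\sum_{k=1}^n\bm e_k^T\mathrm{diag}(\hat{\bm\lambda})^{-1}\bm e_k-2n\log\det(I-\phi_0F),\qquad
\bm e_k=\bm\Upsilon_k-\sum_{l=1}^k\phi_{k-l}F\bm\Upsilon_l.
\]
We consider a family of pairs $((\phi_k)_k,F)$ in which $\phi_k\ge0$, $\sum_k\phi_k<1$, and $F$ is nonnegative with unit column sums. The fitted branching ratio is $\sum_k\phi_k$. We assume that the coordinatewise closure of the family contains $((a\bm1_{k=0})_k,I)$ for every $a\in(0,1)$. This holds when the amplitude is free and the temporal and spatial ranges of the kernel may be arbitrarily small.

\begin{thm}\label{thm.collapse}
Let the counts come from a model in $\mathcal P$ with $1<\gamma<2$. If $((\hat\phi_k)_k,\hat F)$ minimizes $\mathcal L$ over such a family to within $n$, then $\hat\phi_0\to1$ in probability. In particular, the fitted branching ratio tends to one.
\end{thm}
\begin{proof}
Let $\bar X=n^{-1}\sum_kX_k=O_P(1)$. We have $\sum_k\Upsilon_{i,k}^2\le n^2\hat\lambda_i^2$. Evaluating the loss at $a=1-1/n$ therefore shows that its infimum is at most $\bar X+2nd\log n$.

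The logarithmic term is nonnegative, since $-\log\det(I-\phi_0F)=\sum_{j\ge1}\operatorname{tr}[(\phi_0F)^j]/j$. Put $y_k=X_k-\bar X$ and $y_k^*=\max(0,y_1,\ldots,y_k)$. Because $\sum_{j\ge1}\phi_j\le1-\phi_0$, the coordinates of $\bm e_k$ sum to at least $(1-\phi_0)(y_k-y^*_{k-1})$. The Cauchy--Schwarz inequality now gives
\begin{equation}
(1-\hat\phi_0)^2\max_k(y_k^*-y_{k-1}^*)^2=O_P(n\log n).\label{eq.record}
\end{equation}

Choose $\epsilon>0$ with $1/\gamma-3\epsilon>1/2$, and let $x=n^{1/\gamma-\epsilon}$. By Eq.~\eqref{eq.A2}, with probability tending to one some immigrant in $(0,n-L]$ has at least $3(L+1)x$ children. They occupy at most $L+1$ bins, so $y_n^*\ge2x$ with probability tending to one. By Lemma~\ref{lem.moments}, the number of $k$ with $X_k>x$ has mean $\tO(n^{\gamma\epsilon})$, and so is at most $n^{2\epsilon}$ with probability tending to one. Hence some increment of $y_k^*$ is at least $n^{1/\gamma-3\epsilon}$, and Eq.~\eqref{eq.record} gives the claim.
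\end{proof}

The log-determinant is meant to exclude precisely this degenerate solution, but its order is too small to compete with the largest bursts. Other sources of apparent criticality are described in \cite{filimonov}.

\section{Discussion}\label{sec.discussion}
When productivities have a power-law tail, the bin width is not the resolution limit of aggregated data. For bounded kernels with finite memory, the accuracy improves polynomially with the length of the record, with an exponent determined by the tail index alone. The information is carried by the way large bursts are divided by bin boundaries. Averaging the magnitudes out of the model discards this structure.

The results have several limitations. First, finite memory is assumed, so an Omori kernel is covered only after truncation. The estimators of $\alpha$ and $m$ rely on runs of empty bins, and their constants deteriorate exponentially in $\bar\lambda L$. Second, $\gamma$ is treated as known, and the logarithmic factors in the two bounds do not match. Third, optimality is proved only for pointwise estimation of the temporal distribution function at off-grid delays, in a class that allows uninformative spatial kernels. Finally, the estimator was designed to establish the rate, and we have not studied its performance on catalogs of realistic size.

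\begin{appendices}
\section{Proofs of the upper bounds}
\subsection{Proof of Theorem~\ref{thm.upper}}\label{app.upper}
Put $p'=p-1/\log n$. Then $x^{p-p'}$ is bounded whenever $x$ is at most a fixed power of $n$. We use the von Bahr--Esseen inequality \cite{vbe}: for independent centered $Y_i$ and $1\le s\le2$, $\E|\sum Y_i|^s\le2\sum\E|Y_i|^s$. Splitting a compound Poisson variable $Y$ with jump measure $\nu$ into many independent parts and passing to the limit gives
\begin{equation}
\E|Y-\E Y|^{p'}\le2\int|x|^{p'}\nu(dx).\label{eq.vbe}
\end{equation}

\begin{lem}\label{lem.moments}
\begin{enumerate}[(i)]
\item The size $W$ of a cluster satisfies $\E W^{p'}=\tO(1)$, and $\E|N(0,t]-\bar\lambda t|^{p'}=\tO(t)$.
\item Let $Z_k$ be a stationary sequence in which $Z_k$ is a function of the events in $(k-\Lambda,k+\Lambda]$ and $|Z_k|=\tO(1)$. Its average over $\Lambda\le k\le n-\Lambda$ has variance at most $C\Lambda\E Z_0^2/n$ plus a negligible term.
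\end{enumerate}
\end{lem}
\begin{proof}
By Eq.~\eqref{eq.A2}, the number of children of an event has $p'$-th moment at most $\E(1+\kappa)^{p'}\le C\log n$. Let $W_j$ be the size of generation $j$. Conditioning on $W_j$ gives $\E|W_{j+1}-\alpha W_j|^{p'}\le C\alpha^j\log n$. The first claim follows from Minkowski's inequality and the identity $(1-\alpha)W=1+\sum_j(W_{j+1}-\alpha W_j)$. If a cluster has $W'$ events in $(0,t]$, then $W'^{p'}\le W^{p'-1}W'$, and the integral of $W'$ over the birth time is $tW$. Eq.~\eqref{eq.vbe} completes (i).

For (ii), except with negligible probability $Z_k$ is unchanged when only the clusters born in $(k-2\Lambda,k+\Lambda]$ are kept. Covariances at lags of at least $3\Lambda$ are therefore negligible.
\end{proof}

The next lemma uses the renewal of a finite-memory process after an empty period, as in \cite{costa}.

\begin{lem}\label{lem.nuisance}
There are estimators $\hat\alpha\in[0,1-B^{-1}]$ and $\hat m$ with $\E|\hat\alpha-\alpha|+\E|\hat m-m|=\tO(n^{1/p-1})=\tO(\delta)$.
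\end{lem}
\begin{proof}
The number of clusters meeting $(-L,0]$ is Poisson with mean at most $\bar\lambda L$. This interval is therefore empty with probability at least $e^{-B^2L}$. Given that it is empty, the events after time $0$ are those of the clusters born after $0$, which are independent of the conditioning.

Let $a_i=\E[\kappa^ie^{-\kappa}]$. Let $b_j$ be the probability that the sum of a uniform point of $(0,1]$ and an independent delay lies in bin $j+1$. Consider the following patterns in bins $1,\ldots,2L+1$: no event; a single event, in bin $1$; and exactly two events, in bins $1$ and $1+j$, where $0\le j\le L$. Their conditional probabilities are
\[
P=e^{-\bar\mu(2L+1)},\qquad P\bar\mu a_0,\qquad P\Big(\frac{(\bar\mu a_0)^2}{1+\bm1_{j=0}}+\bar\mu a_0a_1b_j\Big).
\]
Here $\sum_jb_j=1$ and $\sum_jjb_j=\int tg(t)dt$. Moreover, $a_0,a_1\ge c$ by Eqs.~\eqref{eq.A1}--\eqref{eq.A2}. Thus $\bar\mu$ and $\int tg(t)dt$ are uniformly Lipschitz functions of finitely many pattern probabilities. Substituting empirical frequencies in Lipschitz extensions of these functions gives errors $\tO(n^{-1/2})$ by Lemma~\ref{lem.moments}(ii). The sample mean estimates $\bar\lambda$ with error $\tO(n^{1/p-1})$ by Lemma~\ref{lem.moments}(i). We use $\alpha=1-\bar\mu/\bar\lambda$ and the formula for $m$, projecting each estimate onto its known range. Finally, $r\le1-1/p$.
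\end{proof}

Fix a scale $\ell$ and its threshold $K$. Call an event \emph{large} if $\kappa>K/\Lambda$. This has probability $\varpi=\tO(K^{-\gamma})$. Let $\lambda_K(\bm x)$ be the intensity of events with no large strict ancestor, and let $\bar\lambda_K=\int\lambda_K\in[B^{-1},B^2]$. Write $\mathcal B_{t,\bm x}$ for the burst of an event at $(t,\bm x)$.

\begin{lem}\label{lem.oneburst}
Let $\Xi$ be a function of the events with times in $(-\Lambda,\Lambda]$. Suppose that $|\Xi|\le C$, that $\Xi=0$ when there are fewer than $K$ such events, and that adding one event changes $\Xi$ by at most $C/R$, where $1\le R\le K$. Then
\[
\E\,\Xi(N)=\int_{\mathbb R}\int_A\E[\Xi(\mathcal B_{t,\bm x});\mathrm{large}]\,\lambda_K(\bm x)d\bm xdt+\tO(K^{-\gamma}R^{1-p}).
\]
Moreover, $\Pr(N(-\Lambda,\Lambda]\ge K)=\tO(K^{-\gamma})$.
\end{lem}
\begin{proof}
The integral is the expected sum of $\Xi$ over the bursts of the large events that have no large strict ancestor. These bursts are disjoint. Clusters born before $-2\Lambda$ have a negligible expected number of events after $-\Lambda$. On both sides we may therefore keep only the clusters born in $(-2\Lambda,\Lambda]$. Delete from them all descendants of large events. Let $Z$ events remain, $Z_1$ of them large.

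Put $K'=K/\Lambda$, and choose $\epsilon>0$ with $(1-B^{-1})e^\epsilon<1$. The moment generating functions at $s$ of the size of one pruned cluster, counted up to generation $j$, satisfy
\[
M_{j+1}=e^s\,\E\exp\{\kappa\bm1_{\kappa\le K'}(M_j-1)\}.
\]
If $M_j\le1+\epsilon/K'$ and $s=c/K'$ with $c$ small, then $M_{j+1}\le e^s(1+\alpha e^\epsilon\epsilon/K')\le1+\epsilon/K'$. Hence $\E e^{cZ/K'}\le\exp(3\Lambda\bar\mu\epsilon/K')\le2$, and $\E[Z^2;Z\ge K]$ is negligible. Together with Lemma~\ref{lem.moments}(i), this gives $\E Z^p=\tO(1)$ and $\E Z^2=\tO(K^{2-p})$.

Considering the cases $Z_1=0$, $Z_1=1$ and $Z_1\ge2$ in turn, we obtain
\[
\Big|\Xi(N)-\sum\Xi(\mathcal B)\Big|\le C\bm1_{Z\ge K}+CZ_1(Z/R)^{p-1}+CZ_1(Z_1-1),
\]
where the sum is over the $Z_1$ deleted bursts. Given the pruned genealogy, only its leaves can be large. They are large independently, each with probability at most $\varpi/\E e^{-\kappa}\le B\varpi$. The right-hand side thus has mean $\tO(\varpi R^{1-p}+\varpi^2K^{2-p})=\tO(K^{-\gamma}R^{1-p})$. The last claim follows from $\E Z_1=\tO(\varpi)$ and the bound on $Z$.
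\end{proof}

Put $\theta=\E\chi\big(\kappa/((1-\alpha)K)\big)$ and $\Theta=\bar\lambda_K\theta$. By Eq.~\eqref{eq.A2}, $B^{-2}(2K)^{-\gamma}\le\Theta\le CK^{-\gamma}$.

\begin{lem}\label{lem.taylor}
Let $\bm Y=(Y_1,Y_2)$ be the counts of a burst in a fixed set and in its complement, and suppose that $\E[\bm Y|\kappa]=\kappa(u,1-u)/(1-\alpha)$. Then
\begin{align*}
\E[\Psi(\bm Y);\mathrm{large}]&=\theta\psi_{y,\ell}(u)+\tO\Big(\frac{K^{-\gamma}\delta}{\delta+|u-y|}\Big),\\
\E[\chi((Y_1+Y_2)/K);\mathrm{large}]&=\theta+\tO(K^{1-p-\gamma}).
\end{align*}
\end{lem}
\begin{proof}
Write $\bm x=\E[\bm Y|\kappa]$ and $\bm Z=\bm Y-\bm x$. By Eq.~\eqref{eq.vbe} and Lemma~\ref{lem.moments}, $\E[\|\bm Z\|_1^{p'}|\kappa]=\tO(\kappa)$. We claim that
\[
|\Psi(\bm x+\bm Z)-\Psi(\bm x)-\nabla\Psi(\bm x)\cdot\bm Z|\le C\Big(\frac{\|\bm Z\|_1}{K(\ell+|u-y|)}\Big)^{p'}.
\]
For $|u-y|\le4\ell$, this holds because the derivatives of $\Psi$ of order $i=1,2$ are $O((K\ell)^{-i})$ on the quadrant. For $|u-y|>4\ell$, both $\Psi$ and $\nabla\Psi$ vanish at $\bm x$. In that case $\Psi(\bm Y)\ne0$ forces
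\[
\|\bm Z\|_1\ge|Y_1-u(Y_1+Y_2)|\ge K|u-y|/2,
\]
and the claim follows from $|\Psi|\le1$.

The linear term has conditional mean zero, and $\Psi(\bm x)=0$ unless the event is large. Since $\E[\kappa;\mathrm{large}]=\tO(K^{1-\gamma})$, the error is $\tO(K^{1-\gamma-p}(\ell+|u-y|)^{-p})$. Eq.~\eqref{eq.balance} gives the first formula. The second follows from the same expansion, with derivatives of order $K^{-i}$.
\end{proof}

Define
\[
\mathcal M(y)=1+\int_0^\Lambda\frac{dt}{\delta+|H(t)-y|}.
\]

\begin{lem}\label{lem.quantile}
Uniformly in $y$, $\E|\hat Q(y)-Q(y)|=\tO(\delta\mathcal M(y))$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem.oneburst} to $U_0$ with $R=K\ell$, and to $V_0$ with $R=K$. For a single burst we may replace the window ends $\pm\Lambda$ by $\pm\infty$. Indeed, this changes the statistic only if the burst starts at a time $-t\le0$ and lasts at least $\max(t,\Lambda)$. The probability of this event has a negligible integral over $t$.

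For $V_0$, integration over the starting time then telescopes to $\chi(|\mathcal B|/K)$, where $|\mathcal B|$ is the size of the burst. For $U_0$, a burst starting after time $0$ contributes zero. For a burst starting at $-t$ with $0\le t\le\Lambda$, Lemma~\ref{lem.taylor} applies with $u=H(t)$. The range $t>\Lambda$ contributes negligibly both to $\E U_0$ and to $I_{y,\ell}$. Therefore
\begin{equation}
\E U_0=\Theta I_{y,\ell}+\tO(K^{-\gamma}\delta\mathcal M(y)),\qquad\E V_0=\Theta+\tO(K^{1-p-\gamma}).\label{eq.means}
\end{equation}

The support of $\psi_{y,\ell}$ gives $\int_0^\infty|\psi_{y,\ell}(H(t))|dt\le C\ell\mathcal M(y)$. The preceding argument also applies with $\chi^2$ and $\psi_{y,\ell}^2$, and yields $\E U_0^2=\tO(K^{-\gamma}\ell\mathcal M(y))$. Also $\E V_0^2\le\E V_0$. By Lemma~\ref{lem.moments}(ii) and Eq.~\eqref{eq.balance},
\[
\E|\bar U-\Theta I_{y,\ell}|+|I_{y,\ell}|\,\E|\bar V-\Theta|=\tO(K^{-\gamma}\delta\mathcal M(y)).
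\]
The denominator of $\hat I_{y,\ell}$ is at least $cK^{-\gamma}$, and it is at least as close to $\Theta$ as $\bar V$ is. Hence $\E|\hat I_{y,\ell}-I_{y,\ell}|=\tO(\delta\mathcal M(y))$. We sum over the $O(\log n)$ scales and use Lemma~\ref{lem.nuisance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
By Eq.~\eqref{eq.Q}, $Q(y)$ is the mean of the distribution function $\chi_{y,\delta}\circ H$. Thus
\begin{equation}
H(t)\ge y+\delta\ \Rightarrow\ Q(y)\le t,\qquad H(t)\le y-\delta\ \Rightarrow\ Q(y)>t.\label{eq.sandwich}
\end{equation}
It follows that $H_\delta(t)=\int_0^1\bm1_{Q(y)\le t}dy$ is uniformly within $\delta$ of $H(t)$. Write $\|\cdot\|_1$ for the norm of $L^1[0,L]$. Fubini's theorem gives $\|\hat H-H_\delta\|_1\le\int_0^1|\hat Q-Q|$ and $\int_0^1\mathcal M=\tO(1)$. Lemma~\ref{lem.quantile} therefore yields $\E\|\hat H-H\|_1=\tO(\delta)$.

On $\mathcal P(t_*)$, put $y_*=H(t_*)$. We have $H'\ge B^{-2}$ for $|t-t_*|\le B^{-1}$, so $\mathcal M(y)=\tO(1)$ for $|y-y_*|\le B^{-3}/2$. Since $H$ is $B$-Lipschitz, Eq.~\eqref{eq.sandwich} gives $|Q(y)-t_*|\ge(|y-y_*|-\delta)/B$. By Markov's inequality,
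\[
\E|\hat H(t_*)-H_\delta(t_*)|\le4\delta+2B\int_{|y-y_*|\ge2\delta}\frac{\E|\hat Q(y)-Q(y)|}{|y-y_*|}dy=\tO(\delta).
\]

It remains to pass from $H$ to $G$. The map $a\mapsto H_{a,G}$ is uniformly Lipschitz in the supremum norm on $[0,1-B^{-1}]$. The choice of $\tilde g$ thus gives
\[
\|H_{\alpha,\tilde G}-H\|_1\le2\|\hat H-H\|_1+C|\hat\alpha-\alpha|+1/n.
\]
With $\delta_0$ the unit mass at zero, Eq.~\eqref{eq.H} implies
\begin{equation}
(1-\alpha)(G-\tilde G)=(\delta_0-\alpha g)*(\delta_0-\alpha\tilde g)*(H-H_{\alpha,\tilde G}).\label{eq.resolvent}
\end{equation}
All factors are supported on $[0,\infty)$, so $\E\|\tilde G-G\|_1=\tO(\delta)$. Finally, on $[0,L]$,
\[
|\tilde g*\hat H-g*H|=|\tilde g*(\hat H-H)+H'*(\tilde G-G)|\le B\|\hat H-H\|_1+B\|\tilde G-G\|_1.
\]
Comparing Definition~\ref{dfn.estimator} with Eq.~\eqref{eq.H} proves both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.space}}\label{app.space}
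We take the first coordinate. Put $H_1=H_{\alpha,F_1}$, which has mean zero and exponential tails. For an integer $j$, let $\bm N_j(s,t]$ be the pair of counts during $(s,t]$ in $\{x_1\le j\}$ and in $\{x_1>j\}$. Replace $U_k$ by
\[
U_k'=\sum_{|j|\le\Lambda}\big\{\Psi(\bm N_j(k-\Lambda,k+1])-\Psi(\bm N_j(k-\Lambda,k])\big\}.
\]
Apply Lemma~\ref{lem.oneburst} to each summand, and telescope in time as for $V_0$. Let $\bm Y(s)$ count the events of a burst whose displacement has first coordinate at most $s$ and greater than $s$, respectively. With $\lambda_{K,1}$ the first marginal of $\lambda_K$, we obtain
\[
\E U_0'=\int_{\mathbb R}\E[\Psi(\bm Y(s));\mathrm{large}]\sum_{|j|\le\Lambda}\lambda_{K,1}(j-s)\,ds+\tO(K^{-\gamma}\delta).
\]

The intensity $\lambda_K$ is the convolution of the cellwise constant function $\mu$ with a finite measure. Hence $\sum_{j\in\mathbb Z}\lambda_{K,1}(j-s)=\bar\lambda_K$ for almost every $s$. The range $|s|>\Lambda/2$ contributes negligibly, because $\Psi(\bm Y(s))=0$ unless the burst has events on both sides of $s$. On the remaining range, adding the terms $|j|>\Lambda$ has a negligible effect, because $\lambda_K$ has exponential tails. Lemma~\ref{lem.taylor} now gives the first formula of Eq.~\eqref{eq.means} for $U_0'$, with $I_{y,\ell}$ and $\mathcal M$ replaced by
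\[
I'_{y,\ell}=\int_{\mathbb R}\psi_{y,\ell}(H_1(s))ds,\qquad\mathcal M'(y)=1+\int_{-\Lambda}^\Lambda\frac{ds}{\delta+|H_1(s)-y|}.
\]
For every $u$ we have $\int_0^1\psi_{y,\ell}(u)^2dy\le4\ell$. The last claim of Lemma~\ref{lem.oneburst} then gives $\int_0^1\E U_0'^2\,dy=\tO(\ell K^{-\gamma})$.

Define $\hat Q_1$ and $\hat H_1$ as in Definition~\ref{dfn.estimator}, using $U_k'$ and replacing $\hat m$ by zero. The function $Q_1(y)=-\sum_\ell I'_{y,\ell}$ is the mean of $\chi_{y,\delta}\circ H_1$. The last step of Lemma~\ref{lem.quantile}, integrated over $y$ with the Cauchy--Schwarz inequality, gives $\E\int_0^1|\hat Q_1-Q_1|=\tO(\delta)$. Eq.~\eqref{eq.sandwich} holds for $Q_1$ and $H_1$, so $\E\int_{-\Lambda}^\Lambda|\hat H_1-H_1|=\tO(\delta)$.

Let $\tilde F_1$ minimize $\int_{-\Lambda}^\Lambda|H_{\hat\alpha,\tilde F_1}-\hat H_1|$ to within $1/n$ among distributions on $[-L,L]$. The tails outside $[-\Lambda,\Lambda]$ are uniformly negligible, so $\E\int_{\mathbb R}|H_{\alpha,\tilde F_1}-H_1|=\tO(\delta)$. Eq.~\eqref{eq.resolvent} holds for probability measures on the whole line and completes the proof. \qed

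\section{Proof of the lower bound}\label{app.lower}
We add a short wave packet to a smooth kernel and compare two phases of the packet. We show that the two binned clusters have almost the same law, unless a very productive event occurs at one of a few special offsets or in other comparably rare cases. The symbols $K$ and $\ell$ and the word \emph{large} are redefined in this appendix.

\subsection{Construction}
Set
\begin{equation}
\sigma=(n\Lambda^3)^{-r},\qquad K=\sigma^{-p/(p-1)},\qquad\ell=\sigma/\Lambda^2,\qquad\omega=\Lambda^6/\ell.
\end{equation}
Then $K^{-\gamma}\sigma=1/(n\Lambda^3)$ and $K^{1-\gamma}\le\sigma$. We write $\varepsilon_n$ for a bound of the form $Ce^{-c\Lambda^2}$, where the constants may change from line to line.

Fix a non-integer $b\in(t_*,L)$ and a small constant $\eta>0$ with $3\eta<t_*<b-3\eta$. Further restrictions on $\eta$, independent of $n$, appear in Lemma~\ref{lem.key}. Let $\bar g$ be the convolution of the uniform density on $[\eta,b-\eta]$ with the density $(\Lambda/\pi)\operatorname{sech}(\Lambda t)$. Then $\bar g\le C$, $\bar g\ge1/(2b)$ on $[2\eta,b-2\eta]$, and the mass of $\bar g$ outside $[0,b]$ is negligible. Since $|\cosh(x+\mathrm iy)|\ge\cosh x\cos y$,
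\begin{equation}
|\bar g(t+\tau)|\le C\bar g(t)\qquad(t\in\mathbb R,\ \tau\in\mathbb C,\ |\tau|\le1/\Lambda).\label{eq.analytic}
\end{equation}
Clusters are well defined for delay densities on $\mathbb R$. We remove the mass outside $[0,L]$ at the end.

By \cite[Theorem~1.4.2]{hormander}, there is a smooth function $0\le\xi\le1$, supported in $[-\ell,\ell]$ and equal to one on $[-\ell/2,\ell/2]$, with $|\xi^{(k)}|\le(C\Lambda^3/\ell)^k$ for $k\le\Lambda^3+1$.

Choose an integer $J\ge2$ such that
\begin{equation}
k\in\mathbb Z,\quad|k|\le\Lambda^2,\quad\dist(kt_*,\mathbb Z)\le3\Lambda^2\ell\quad\Longrightarrow\quad J\mid k.\label{eq.J}
\end{equation}
To see that $J$ exists, note that each such $k\ne0$ gives a fraction with denominator $k$ within $3\Lambda^2\ell$ of $t_*$. Since $6\Lambda^2\ell<\Lambda^{-4}$, all these fractions coincide. Their value is not an integer, because $t_*$ is not. We take its reduced denominator, or $J=2$ if there is no such $k$.

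Put $\vartheta_0=0$ and $\vartheta_1=2\pi\lfloor J/2\rfloor/J\in[2\pi/3,\pi]$. For $i=0,1$, define
\begin{equation}
g_i=\bar g+v_i,\qquad v_i(t)=\frac1{8b\omega}\frac{d}{dt}\big[\xi(t-t_*)\cos(\omega(t-t_*)+\vartheta_i)\big].
\end{equation}
Then $\int v_i=0$, $|v_i|\le\bar g/2$, $\int|v_i|\le C\ell$, and
\begin{equation}
G_0(t_*)-G_1(t_*)=\frac{1-\cos\vartheta_1}{8b\omega}\ge c\,n^{-r}\Lambda^{-9}.\label{eq.separation}
\end{equation}

Fix an integer $h>\gamma$. Independently label each event \emph{large} with probability $(1-e^{-\kappa/K})^h$, and \emph{small} otherwise. Eq.~\eqref{eq.pareto} gives
\begin{equation}
\varpi:=\Pr(\mathrm{large})\le CK^{-\gamma},\qquad\E[\kappa;\mathrm{large}]\le CK^{1-\gamma},\qquad\E[\kappa^2;\mathrm{small}]\le CK.\label{eq.labels}
\end{equation}
Let $\Ts(w)=\E[e^{-\kappa w};\mathrm{small}]$, $\Tl(w)=\E[e^{-\kappa w};\mathrm{large}]$ and $T=\Ts+\Tl$.

\begin{lem}\label{lem.laplace}
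Let $\re w\ge0$, $|w|\le2$ and $D=|w|+1/K$.
\begin{enumerate}[(i)]
\item $\re w\le C(1-|\Ts(w)|)$ and $|w|^p\le C(1-|\Ts(w)|+1/K)$.
\item $\Ts$ extends analytically to the disc $|w'-w|<D/2$, on which $|\Ts'|\le C$ and $|1-\Ts|\le CD$. If $|w'-w|\le D/\Lambda$, then $|\Ts'(w')|\le(1+\alpha)/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $w=x+\mathrm iy$. We have $|\Ts(w)|,|T(w)|\le T(x)\le1-cx$. If $\kappa'$ is an independent copy of $\kappa$, then
\begin{align*}
1-|T(w)|^2&=\E\big[1-e^{-(\kappa+\kappa')x}\cos((\kappa-\kappa')y)\big]\\
&\ge c\,\E\big[(\kappa-\kappa')^2y^2;|(\kappa-\kappa')y|\le1\big]\ge c|y|^p.
\end{align*}
Since $|T(w)-\Ts(w)|\le\varpi\le C/K$, this proves (i).

In $T(w)=\gamma\kappa_0^\gamma\int_{\kappa_0}^\infty e^{-ws}s^{-\gamma-1}ds$, rotate the ray of integration about $\kappa_0$ by $\pm\pi/4$. This extends $T$ analytically to $|\arg w|<3\pi/4$. Because $\gamma>1$, both $T$ and $T'$ are continuous on the closed sector. Now
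\[
\Ts(w')=\sum_{k=1}^h(-1)^{k-1}\binom hkT(w'+k/K).
\]
As $|w+k/K|\ge D/\sqrt2$, all these arguments lie in a fixed bounded part of the sector when $|w'-w|<D/2$. On the right half-plane, $|\Ts'|\le\alpha$ and $|1-\Ts(w)|\le|w|+\varpi$. Boundedness and uniform continuity of $T'$ on that part of the sector give (ii).
\end{proof}

\subsection{Generating functions}
Let $(z_k)_{k\in\mathbb Z}$ be complex numbers with $|z_k|\le1$, and put $z(t)=z_{\lceil t\rceil}$. All estimates below are uniform in $z$. Write $(g\star u)(t)=\int g(s)u(t+s)ds$. For a cluster born at $t$ with delay density $g_i$, let
\[
\Gamma_i(t)=\E\Big[\prod_ez(t_e);\ \text{all events are small}\Big].
\]
Conditioning on the first generation gives
\begin{equation}
\Gamma_i=z\Ts(w_i),\qquad w_i=g_i\star(1-z\Ts(w_i)).\label{eq.fixed}
\end{equation}
Define
\[
\bar w=\bar g\star(1-\Gamma_0),\qquad D(t)=|\bar w(t)|+1/K.
\]
The functions $w_0$, $w_1$ and $\bar w$ have nonnegative real part and modulus at most two. The next lemma is the analytic form of the statement that secondary triggering blurs a burst of size at most $K$ over a time of order at least $\sigma$.

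\begin{lem}\label{lem.key}
If $\eta$ is sufficiently small, then for all real $t$ and $|s-t_*|\le\ell$,
\[
(\bar g\star|1-\Gamma_0|)(t)+|1-z(t+s)|+|w_0(t+s)|+D(t+s)\le CD(t)^{1/p}\le CD(t)/\sigma.
\]
\end{lem}
\begin{proof}
The last inequality holds because $D\ge1/K$. Fix $t$ and put $D_*=D(t)^{1/p}$, so that $1/K\le D(t)\le CD_*$. Let $k=\lceil t\rceil$, $L_1=2L+1$ and $a=\min(t_*,1)/2$. We require $\eta\le a/4$.

We first bound integrals of $w_0$. We have $\re w_0\ge g_0\star(1-|\Ts(w_0)|)$. Lemma~\ref{lem.laplace}(i) therefore gives, at every point,
\[
g_0\star|w_0|^p\le C(\re w_0+1/K),\qquad g_0\star\re w_0\le C\re w_0.
\]
Also $\re w_0\le\frac32\re\bar w$. Iterating and using Jensen's inequality, we obtain
\begin{equation}
(g_0^{*j}\star|w_0|)(t)\le C_jD_*\qquad(j\ge1).\label{eq.iterate}
\end{equation}
Put $Y=g_0\star(1-z)=w_0-g_0\star[z(1-\Ts(w_0))]$. Since $|1-\Ts(w_0)|\le|w_0|+C/K$, Eq.~\eqref{eq.iterate} also holds with $Y$ in place of $w_0$. As $g_0\ge1/(4b)$ on $[2\eta,b-2\eta]$, a fixed finite sum of the $g_0^{*j}$ is bounded below on $[a,L_1+1]$. Hence
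\begin{equation}
\int_{t+a}^{t+L_1+1}(|w_0|+|Y|)\le CD_*.\label{eq.window}
\end{equation}

We next bound $1-z$ on the bins after bin $k$. Consider functions $u$ that are constant on each of the bins $k+1,\ldots,k+L_1+\lceil b\rceil$. Map such a function to $x\mapsto b^{-1}\int_x^{x+b}u$ on $[k+\frac12,k+L_1]$. This linear map is injective. Indeed, if the image vanishes, then $u(x+b)=u(x)$ almost everywhere on that interval. Since $b$ is not an integer, the two sides cannot jump at the same point, so neither jumps. Thus $u$ is constant on all these bins, and the constant is zero.

By finite dimensionality, $\max|u|$ is at most $C_0$ times the $L^1$ norm of the image, where $C_0$ depends only on $b$ and $L$. On $[0,b]$, the $L^1$ distance from $g_0$ to the uniform density is $O(\eta)+o(1)$. The remaining mass of $g_0$ is at most $1/K$. Taking $u=1-z$ gives
\[
\max|u|\le C_0\int_{k+1/2}^{k+L_1}|Y|+\big(O(\eta)+o(1)\big)\max|u|+C/K.
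\]
For small $\eta$, Eq.~\eqref{eq.window} shows that $|1-z|\le CD_*$ on these bins.

For bin $k$, we use
\[
(\bar g\star(1-z))(t)=\bar w(t)-(\bar g\star[z(1-\Ts(w_0))])(t)=O(D_*),
\]
which follows from Eq.~\eqref{eq.iterate} and $\bar g\le2g_0$. Subtracting the later bins and the negligible tails gives $|1-z_k|\int_0^{k-t}\bar g\le CD_*$. Consequently $(\bar g\star|1-z|)(t)\le CD_*$. Since $\int_0^a\bar g\ge c$, we also have $|1-z|\le CD_*$ on $[t+a,t+L_1]$.

Finally, $|1-\Gamma_0|\le|1-z|+|w_0|+C/K$. This bounds the first term of the lemma and gives $\int_{t+a}^{t+L_1}|1-\Gamma_0|\le CD_*$. The densities $g_0$ and $\bar g$ are bounded, and $[t+s,t+s+b]\subset[t+a,t+L_1]$. The bounds on $w_0(t+s)$ and $D(t+s)$ follow.
\end{proof}

Call $t$ \emph{safe} if $\dist(t+kt_*,\mathbb Z)>\Lambda^2\ell$ for $1\le k\le\Lambda^2$. The unsafe set is periodic, with measure at most $2\Lambda^4\ell$ per period. Call an integrable function $\psi\ge0$ \emph{admissible} if it is smooth off $\mathbb Z$ and satisfies $|\psi^{(k)}|\le(C\Lambda)^kk!\,\psi$ there, for a fixed large $C$. By Eq.~\eqref{eq.analytic} and Cauchy's estimate, translates and reflections of $\bar g$ are admissible. So are $\bm1_{(0,1]}$ and products of two of these functions.

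\begin{lem}\label{lem.phase}
\begin{enumerate}[(i)]
\item $|w_0(t)-w_1(t)|\le\varepsilon_n$ for every safe $t$.
\item For $\Phi\in\{\Ts,\Ts'\}$ and admissible $\psi$,
\[
\Big|\int\psi z\,\{\Phi(w_0)-\Phi(w_1)\}\,dt\Big|\le\varepsilon_n\int\psi\,dt.
\]
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: an auxiliary equation.} For complex $|\zeta|\le3$, consider
\begin{equation}
\rho=\zeta\,v_i\star(1-z\Ts(\bar w+\rho))\label{eq.local}
\end{equation}
on the set of measurable functions with $|\rho|\le D/\Lambda$. By Lemmas~\ref{lem.laplace}(ii) and \ref{lem.key}, the right-hand side has modulus at most $C\ell D/\sigma=CD/\Lambda^2$. Its Lipschitz constant in the supremum norm is at most $C\ell$. There is therefore a unique solution $\rho_{i,\zeta}$ in this set, and it is analytic in $\zeta$. Put $\tilde w_i=\bar w+\rho_{i,1}$. By Lemma~\ref{lem.key}, $w_0-\bar w=v_0\star(1-\Gamma_0)$ belongs to the same set, so $\tilde w_0=w_0$. In Steps 2 and 3 we prove the lemma with $\tilde w_1$ in place of $w_1$.

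\emph{Step 2: expansion over trees.} Let $\Phi$ be $\Ts$, $\Ts'$ or the identity. Eq.~\eqref{eq.analytic} and Lemma~\ref{lem.key} show that $\bar w$ extends analytically, with
\[
|\bar w(t+\tau)-\bar w(t)|\le C\Lambda\ell\,(\bar g\star|1-\Gamma_0|)(t)\le CD(t)/\Lambda\qquad(|\tau|\le\ell).
\]
Cauchy's estimate, applied first in $w$ and then in $\tau$, gives
\begin{equation}
\Big|\frac{d^k}{dt^k}\frac{\Phi^{(j)}(\bar w(t))}{j!}\Big|\le C(4K)^jk!\,\ell^{-k}.\label{eq.cauchy}
\end{equation}

Expand $\Phi(\bar w(t)+\rho_{i,\zeta}(t))$ in powers of $\zeta$. The coefficient of $\zeta^j$ is $O(3^{-j})$, so at $\zeta=1$ the terms with $j>\Lambda^2$ contribute at most $\varepsilon_n$. Since $\int v_i=0$, Eq.~\eqref{eq.local} reads $\rho=-\zeta v_i\star(z\Ts(\bar w+\rho))$. By repeated Taylor expansion, the coefficient of $\zeta^j$ is a sum over the at most $4^j$ rooted plane trees with $j$ edges. A tree with root $o$ contributes
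\begin{equation}
\frac{\Phi^{(d_o)}(\bar w(t))}{d_o!}\int\prod_{x\ne o}\Big[-v_i(t_x-t_{x^-})\,z(t_x)\frac{\Ts^{(d_x)}(\bar w(t_x))}{d_x!}\,dt_x\Big].\label{eq.tree}
\end{equation}
Here $t_o=t$, $x^-$ is the parent of $x$, and $d_x$ is its number of children.

With $\xi_\pm=(\xi'/\omega\pm\mathrm i\xi)/(16b)$, we have
\[
v_i(s)=\sum_\pm\xi_\pm(s-t_*)e^{\pm\mathrm i(\omega(s-t_*)+\vartheta_i)}.
\]
Split Eq.~\eqref{eq.tree} into $2^j$ terms by choosing a sign on each edge, and let $S$ be the sum of the signs. A term depends on $i$ only through the factor $e^{\mathrm iS\vartheta_i}$. Its oscillating factor is $\exp(\mathrm i\omega\sum_x\nu_xt_x)$. Here $\nu_x$ is the sign of the edge entering $x$, or zero at the root, minus the sum of the signs of the edges leaving $x$. With $|x|$ the depth of $x$,
\begin{equation}
\sum_x\nu_x=0,\qquad\sum_x|x|\nu_x=S.\label{eq.flow}
\end{equation}

\emph{Step 3: non-stationary phase.} Suppose that $t_x$ is an integration variable, that $\nu_x\ne0$, and that $t_x$ avoids the integers on the support of the integrand. Then $z(t_x)$ is locally constant, and the amplitude is a smooth compactly supported function of $t_x$. At most $\Lambda^2+3$ of its factors vary with $t_x$, including the weight and the cutoff inserted below. For $k\le\Lambda^3$, the $k$-th derivative of each is bounded by $(C\Lambda^3/\ell)^k$ times its bound for $k=0$. Integrating by parts $\Lambda^3$ times therefore gains the factor
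\[
\Big(\frac{C\Lambda^5}{\ell\omega}\Big)^{\Lambda^3}\le e^{-\Lambda^3}.
\]
For $j\le\Lambda^2$, the number of terms and the product of the constants in Eq.~\eqref{eq.cauchy} are at most $(CK)^{\Lambda^2}=e^{O(\Lambda^{5/2})}$. All terms of this kind together thus contribute at most $\varepsilon_n$, or $\varepsilon_n\int\psi$ when the root is integrated against $\psi z$.

For (i), take $\Phi$ to be the identity. In a tree with $j\ge1$ edges, choose a leaf $x\ne o$. Then $\nu_x=\pm1$ and $|t_x-t-|x|t_*|\le\Lambda^2\ell$, so $t_x$ avoids the integers if $t$ is safe. Hence $|\tilde w_i(t)-\bar w(t)|\le\varepsilon_n$ for both values of $i$.

For (ii), the terms with $J\mid S$ are the same for $i=0$ and $i=1$, and cancel. In any other term, Eq.~\eqref{eq.flow} provides vertices $x,x'$ with $\nu_x\nu_{x'}\ne0$ and $|x|\not\equiv|x'|\pmod J$. On the support, $t_x-t_{x'}$ is within $\Lambda^2\ell$ of $(|x|-|x'|)t_*$. Eq.~\eqref{eq.J} then gives $\dist(t_x-t_{x'},\mathbb Z)>2\Lambda^2\ell$. Split the term by the cutoff $\sum_{k\in\mathbb Z}\xi(t_{x'}-k)$ and its complement. In the first part $t_x$ avoids the integers, and in the second part $t_{x'}$ does. This proves (ii) for $\tilde w_1$.

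\emph{Step 4: comparison of $\tilde w_1$ with $w_1$.} Apply the estimate just proved with $\Phi=\Ts$ and $\psi=\bar g(\cdot-t)$. Together with Eq.~\eqref{eq.local}, it gives
\begin{equation}
\|\tilde w_1-g_1\star(1-z\Ts(\tilde w_1))\|_\infty\le\varepsilon_n.\label{eq.approx}
\end{equation}
Let $w^+$ be the pointwise projection of $\tilde w_1$ onto the closed right half-plane, and let $e_+=\|\tilde w_1-w^+\|_\infty$. Both functions are within $D/\Lambda$ of $\bar w$. The function $g_1\star(1-z\Ts(w^+))$ has nonnegative real part. By Lemma~\ref{lem.laplace}(ii) and Eq.~\eqref{eq.approx}, its distance from $\tilde w_1$ is at most $\frac{1+\alpha}2e_++\varepsilon_n$. Hence $e_+\le\frac{1+\alpha}2e_++\varepsilon_n$, and so $e_+\le\varepsilon_n$.

Thus $w^+$ solves Eq.~\eqref{eq.fixed} for $i=1$ up to $\varepsilon_n$. The map in that equation is an $\alpha$-contraction on bounded functions with values in the right half-plane. It follows that $\|\tilde w_1-w_1\|_\infty\le\varepsilon_n$. Within distance $D/4$ of $\bar w$, the functions $\Ts$ and $\Ts'$ are $CK$-Lipschitz. We may therefore replace $\tilde w_1$ by $w_1$ in both assertions.
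\end{proof}

\subsection{Total variation}
Let $\Pi_i$ be the law of the sequence of temporal bin counts of one cluster with delay density $g_i$, born at a uniform time in $(0,1]$.

\begin{lem}\label{lem.tv}
$\|\Pi_0-\Pi_1\|_1\le C/(n\Lambda)$.
\end{lem}
\begin{proof}
We split $\Pi_i$ according to the number of large events.

If there are at least two, then either a large event has a large descendant, or a small event has two children whose subtrees both contain a large event. A subtree contains a large event with probability at most $\varpi/(1-\alpha)$. By Eq.~\eqref{eq.labels}, this part has mass at most
\[
C\varpi\E[\kappa;\mathrm{large}]+C\varpi^2\E[\kappa^2;\mathrm{small}]\le CK^{1-2\gamma}\le CK^{-\gamma}\sigma.
\]

The part with no large event has generating function $\int_0^1z\Ts(w_i)dt$. By Lemma~\ref{lem.phase}(ii), its two versions differ by at most $\varepsilon_n$.

Now consider clusters with exactly one large event, in generation $j$. Decomposing along its ancestral line gives the generating function
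\begin{equation}
\int_{t_0\in(0,1]}\prod_{k=0}^{j-1}\Big\{[-z\Ts'(w_i)](t_k)\,g_i(t_{k+1}-t_k)\Big\}\,[z\Tl(w_i)](t_j)\,dt_0\cdots dt_j.\label{eq.spine}
\end{equation}
Each square bracket is a power series in the $z_k$ with nonnegative coefficients. These sum to at most $\alpha$ for each of the first $j$ brackets, and to at most $\varpi$ for the last. Replacing the displayed factors $g_i$ by $\bar g$ therefore changes the coefficients by at most $Cj\alpha^j\varpi\ell$ in total. Restricting $t_j$ to safe points changes them by at most a further $2\alpha^j\varpi\Lambda^4\ell$, because $t_0$ plus an independent delay is uniform modulo one.

After these changes, we pass from $i=0$ to $i=1$ in Eq.~\eqref{eq.spine} one bracket at a time. For the last bracket we use Lemma~\ref{lem.phase}(i) and $|\Tl'|\le1$. For any other bracket we fix the remaining variables and use Lemma~\ref{lem.phase}(ii). The weight is $\bar g(t_k-t_{k-1})\bar g(t_{k+1}-t_k)$ for $k\ge1$, and $\bm1_{(0,1]}(t_0)\bar g(t_1-t_0)$ for $k=0$. The total change is at most $(j+1)\alpha^{j-1}\varepsilon_n$, which is summable in $j$.

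We have thus written $\Pi_i=\Pi_i'+\Pi_i''$, where
\[
\|\Pi_i''\|_1\le CK^{-\gamma}\sigma\Lambda^2=C/(n\Lambda),
\]
and the generating functions of $\Pi_0'$ and $\Pi_1'$ differ by at most $\varepsilon_n$ for all $z$. Set $z_k=0$ for $|k|>\Lambda$. By Cauchy's formula, $\Pi_0'$ and $\Pi_1'$ differ by at most $\varepsilon_n$ on each count sequence supported in $|k|\le\Lambda$. At most $(n^2+1)^{2\Lambda+1}=e^{O(\Lambda^{3/2})}$ of these sequences have total count at most $n^2$, so their combined contribution is at most $\varepsilon_n$. All other sequences together have $\Pi_i$-probability $O(n^{-2})$, by Markov's inequality, the geometric tail of the number of generations, and the negligible mass of $g_i$ outside $[0,L]$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Replace $g_i$ by its normalized restriction to $[0,L]$. A cluster has finite mean size, so $\Pi_i$ and $G_i(t_*)$ change negligibly. Lemma~\ref{lem.tv} and the lower bound in Eq.~\eqref{eq.separation} remain valid. Both models belong to $\mathcal P(t_*)$ for a sufficiently large $B$ that does not depend on $n$.

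Take $f(\bm x,\bm y)=\mu(\bm x)/\bar\mu$. The locations are then independent, identically distributed and independent of the times, so it suffices to couple $X_1,\ldots,X_n$. Give the two models the same number of immigrants in each bin of $(-\Lambda,n]$, and couple the corresponding binned clusters optimally and independently. The probability that some pair differs is at most $\bar\mu(n+\Lambda)\|\Pi_0-\Pi_1\|_1=O(1/\Lambda)$. Earlier clusters reach $(0,n]$ with negligible probability. The total variation distance therefore tends to zero, and Eq.~\eqref{eq.separation} gives the stated separation.
\end{proof}
\end{appendices}

\end{document}
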